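# Convergence and Selection for Predictively Oriented Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictively oriented (PrO) posteriors approach the best predictive risk available to mixtures of a model. We ask whether the posteriors themselves converge when the optimal mixing distributions are not unique, are singular with respect to the prior, or do not exist. We work with the logarithmic score and Kullback–Leibler regularization of strength $\varepsilon_n$. First, we prove that the posterior has one deterministic limit for all schedules with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. On a finite sample space, this holds for every data distribution and every model and prior built from exponentials, logarithms and restricted analytic functions. On a general sample space, it holds for analytic models under a finite effective-rank condition. Second, for analytic models we show that the excess predictive risk is $\{\kappa+o_p(1)\}\varepsilon_n$. For nondegenerate data distributions, and for almost every distribution on a finite sample space, $\kappa$ is the smallest average of a local learning coefficient over all optimal mixing distributions. The limiting posterior attains this minimum. In one well-specified example, this rule moves all posterior mass away from the unique true parameter. Three further examples show that convergence can fail if $\varepsilon_n=1/n$, if the model is only smooth, or if the rank condition is dropped.

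**Keywords:** generalized Bayes, misspecification, nonidentifiability, conjugate duality, singular learning theory, o-minimality.

## 1 Introduction

A PrO posterior [2] is a distribution over model parameters chosen so that the mixture it induces predicts well. Its spread is meant to describe the uncertainty about the parameter that remains however much data are collected. This interpretation requires the posterior to settle down as the sample grows.

Predictive guarantees do not ensure this, because different mixing distributions can make identical predictions. That happens for every continuously parameterized model on a finite sample space, and for every overparameterized model. If some optimal mixing distribution has finite divergence from the prior, the penalty breaks the tie through an information projection [4]. Under misspecification, however, the optimal distributions live on the zero set of Lindsay's gradient function [5], which typically has prior probability zero. All of them then have infinite divergence. It is unclear whether the posterior chooses among them, or by what rule.

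Existing convergence theorems for PrO posteriors [2, 3] use conditions that single out one optimal mixing distribution. Javeed, Kouri, Portone and White [1] derive a finite-dimensional dual problem and an excess-risk bound that allows nonattainment. They find the limiting posterior in one categorical example, where the optimum on the closed parameter space is unique. They leave open the behavior of mixing distributions whose divergences grow without bound, and the model-specific control of their risk bound. We address both questions.

Our first contribution is a convergence theorem that assumes neither identifiability nor attainment at finite divergence (Theorems 4.2 and 4.3). A perturbation of the dual problem of [1] shows that posterior averages are uniform limits of functions that cannot oscillate. This settles finite sample spaces. For a general sample space, we enclose the objective between two finite-dimensional objectives whose optimal values are arbitrarily close.

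Our second contribution determines the risk and the rule of selection (Theorems 5.1 and 5.2). Let $\lambda(\theta)$ be the local learning coefficient of the gradient function at $\theta$, and let $\mathcal O$ be the set of optimal mixing distributions. Outside degenerate cases, the limit $Q^\dagger$ satisfies

$$
\frac{\text{excess predictive risk}}{\varepsilon_n}\ \longrightarrow\ \int\lambda\,dQ^\dagger=\min_{Q\in\mathcal O}\int\lambda\,dQ .
$$

Thus a PrO posterior prefers the optimal mixture whose components are, on average, the most singular.

For linear objectives, zero-temperature limits were studied by Hwang [6], and learning coefficients come from Watanabe's theory [7, 8]. A Bayesian posterior minimizes a learning coefficient over points. Here the minimization is over measures, subject to a prediction constraint. Regularization paths are known to converge in linear programming [9] and, by o-minimality, in semidefinite programming [10]. Those paths are defined by explicit finite systems of equations, whereas ours involve Laplace integrals. Our treatment of the empirical process uses normalized likelihood ratios, as in work on nonidentifiable mixtures [18].

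Sections 2 and 3 give the notation and assumptions. Section 4 proves convergence, and Section 5 treats risk and selection. Section 6 contains the examples, and Section 7 concludes. An auxiliary lemma on integrals is proved in the appendix.

## 2 Background and notation

### 2.1 PrO posteriors

Let $X_1,\dots,X_n$ be independent with law $P_0$ on a sample space $\mathsf X$, and let $P_n$ be their empirical measure. The model densities $p_\theta$ are indexed by $\Theta\subset\mathbb R^d$. The prior $\Pi$ has Lebesgue density $\pi$. We write $Q\psi=\int\psi\,dQ$ and

$$
p_Q=\int p_\theta\,dQ(\theta),\qquad D(Q)=D_{\rm KL}(Q\|\Pi),\qquad L_P(Q)=-P\log p_Q .
$$

Let $Q_{P,\varepsilon}$ minimize $L_P+\varepsilon D$. An approximate PrO posterior $\widehat Q_n$ minimizes $L_{P_n}+\varepsilon_nD$ to within $\xi_n$. We call the schedule *admissible* if $\varepsilon_n$ is deterministic and

$$
\varepsilon_n\to0,\qquad n\varepsilon_n\to\infty,\qquad \xi_n=o_p(\varepsilon_n).
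$$

The choices $n^{-1/2}$ and $(\sqrt n\log n)^{-1}$ used in [1] satisfy the conditions on $\varepsilon_n$.

We write $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$. Weak convergence, denoted by $\rightsquigarrow$, refers to the closure $\overline\Theta$ of $\Theta$ in $[-\infty,\infty]^d$. Mass may therefore move to the boundary or to infinity. Constants $c,C$ may change from line to line.

**Lemma 2.1 (Strong convexity).** *Let $J=G+D$ have finite infimum, where $G$ is convex and lower semicontinuous in total variation. Then $J$ has a unique minimizer $Q_J$, and $\|Q-Q_J\|^2\le J(Q)-J(Q_J)$ for every $Q$.*

*Proof.* For $\bar Q=(Q+Q')/2$,

$$
D(Q)+D(Q')-2D(\bar Q)=D_{\rm KL}(Q\|\bar Q)+D_{\rm KL}(Q'\|\bar Q)\ge\|Q-Q'\|^2
$$

by Pinsker's inequality. Hence $\|Q-Q'\|^2\le J(Q)+J(Q')-2\inf J$. Minimizing sequences are therefore Cauchy, and their limit is the minimizer. ∎

### 2.2 Definable functions

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [14, 15]. Definable functions include polynomials, $\exp$, $\log$, and analytic functions restricted to compact subanalytic subsets of their domains. The class is closed under composition, definable case distinctions, suprema, limits and differentiation. It contains Gaussian and Student densities, logistic regressions, and networks with ReLU or tanh activations.

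We use two standard facts. A definable function of $t$ is continuously differentiable for large $t$ and has a limit in $[-\infty,\infty]$. A definable function on an open set is continuous outside a null set.

We call a function *almost definable* if it is a uniform limit of definable functions.

**Lemma 2.2 (Integrals).** *Let $g(a,\theta)\ge0$ be definable, with $0<\int g(a,\theta)\,d\theta<\infty$ for all $a$ in a definable set. Then $a\mapsto\log\int g(a,\theta)\,d\theta$ is almost definable.*

Subanalytic integrands have definable integrals [11], but the exponential in the dual problem is outside that theorem. Additive approximations as in [12] do not control the logarithm. We therefore include a proof of this auxiliary lemma in the appendix. It adapts Rosenlicht's asymptotic integration argument [13] to families.

**Lemma 2.3 (Limits).** *Let $H(w,t)$ be almost definable, with $w$ in a definable open set and $t>t_0$.*

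1. *For each $w$, $H(w,t)$ has a limit $H_\infty(w)\in[-\infty,\infty]$ as $t\to\infty$.*
2. *If these limits are finite, then for almost every $w$ we have $H(w',t)\to H_\infty(w)$ as $(w',t)\to(w,\infty)$.*
3. *If $V(t)=O(\log t)$ is almost definable, then $V(t)/\log t$ has a limit $\kappa$, and $V(ct)-V(t)\to\kappa\log c$ for every $c>0$.*

*Proof.* Each statement passes to uniform limits, so we may assume definability. The first statement is then standard.

For the second, let $T_j(w)$ be the infimum of those $T\ge t_0$ for which $|H(w,t)-H_\infty(w)|\le1/j$ for all $t>T$. Outside a null set, $H_\infty$ and all the $T_j$ are continuous at $w$, which gives the claim.

For the third, $tV'(t)$ has a limit, which equals $\kappa$ by l'Hôpital's rule. Now integrate $V'$ from $t$ to $ct$. ∎

## 3 Problem formulation

### 3.1 Finitely supported data

**Assumption 3.1.** The set $\Theta$ and the density $\pi$ are definable. Points $x_1,\dots,x_k\in\mathsf X$ are given, and the functions $f_i(\theta)=p_\theta(x_i)$ are bounded and definable, with $\Pi f_i>0$.

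We identify a distribution having support $\{x_1,\dots,x_k\}$ with its weight vector $w$ in the open simplex $W$. The assumption covers a finitely supported $P_0$. It also covers any fixed data set, on any sample space. No compactness or continuity is required.

By the optimality conditions in [1, Section 4.3], which apply equally to unequal weights, $Q=Q_{w,\varepsilon}$ if and only if

$$
\frac{dQ}{d\Pi}\propto\exp\{\langle\alpha,f\rangle/\varepsilon\},\qquad \alpha_i=\frac{w_i}{Qf_i}. \tag{1}
$$

### 3.2 General sample spaces

In this subsection $P_0$ is arbitrary, and a $P_0$-null subset of $\mathsf X$ may be discarded.

**Assumption 3.2 (Analytic model).** The following conditions hold.

1. The set $\Theta$ is compact and subanalytic, $\pi$ is definable, and $\Pi\{B(\theta,r)\}\ge cr^\beta$ for some $\beta$, all $\theta\in\Theta$ and all $r\le1$. Here $B(\theta,r)$ is the open ball.
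2. The risk $L_{P_0}$ attains a finite minimum $\mathcal R^\star$ over all probability measures on $\Theta$, at some $Q^\star$.
3. The ratio $g_\theta(x)=p_\theta(x)/p_{Q^\star}(x)$ has a bounded, jointly measurable extension to $U\times\mathsf X$ that is holomorphic in $\theta$, where $U$ is a complex neighborhood of $\Theta$.

Set $g_Q=\int g_\theta\,dQ$, and define

$$
h(\theta)=1-P_0g_\theta,\qquad S=\{h=0\},\qquad \mathcal O=\{Q:g_Q=1\ \ P_0\text{-a.s.}\}.
$$

First-order optimality of $Q^\star$ gives $h\ge0$. By strict concavity of the logarithm, $\mathcal O$ is the set of optimal mixing distributions. Each of them is concentrated on $S$.

Let $Q^{(r)}=\int\Pi\{\cdot\mid B(\theta,r)\}\,dQ^\star(\theta)$. Since $g_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$,

$$
\sup_x|g_{Q^{(r)}}(x)-1|\le Cr,\qquad D(Q^{(r)})\le\beta\log(1/r)+C. \tag{2}
$$

In particular, $\mathcal R^\star$ equals the finite-divergence benchmark of [1].

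**Assumption 3.3 (Finite effective rank).** There is a finite-dimensional space $E$ of bounded measurable functions on $\mathsf X$ such that

$$
\inf_{e\in E}\ \sup_x|g_\theta(x)-e(x)|^2\le Ch(\theta),\qquad\theta\in\Theta .
$$

**Remark 3.4 (Scope).** Assumption 3.3 is automatic when $P_0$ has finite support.

For continuous data, suppose that $p_\theta(x)=k(x,u(\theta))$, where $u$ is an analytic forward map and $k(x,u)/p_{Q^\star}(x)$ is bounded and holomorphic in $u$ near $u(\Theta)$. Examples are additive Student noise with any $P_0$ of finite risk, and additive Gaussian noise with compactly supported $P_0$. The map $u$ may be noninjective and arbitrarily singular.

Then Assumption 3.3 holds whenever $u(S)$ is finite. Indeed, let $E$ be spanned by the Taylor coefficients in $u$, up to order $N$, at the points of $u(S)$. The approximation error is $O(\operatorname{dist}(u(\theta),u(S))^{N+1})$. For large $N$ this is $O(\sqrt{h(\theta)})$, by the Łojasiewicz inequality [22, Theorem 6.4]. If $u$ is scalar and $\Theta$ is connected, then $u(S)$ is finite unless $h\equiv0$.

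## 4 Duality and convergence

### 4.1 The solution map

We first show that the dual problem controls posterior averages as well as the optimal value.

**Proposition 4.1 (Posterior averages).** *Let $\pi$ and a bounded map $f:\Theta\to\mathbb R^k$ be definable. Let $G_a:\mathbb R^k\to(-\infty,\infty]$ be a definable family of lower semicontinuous convex functions, each finite near $\Pi f$. Let $Q_a$ minimize $G_a(Qf)+D(Q)$, with minimum $V(a)$. Then $V$ is almost definable. So is $a\mapsto Q_a\psi_a$, for every definable family $\psi_a:\Theta\to[0,1]$.*

*Proof.* For $s\ge0$, let $V(a,s)=\inf_Q\{G_a(Qf)+D(Q)-sQ\psi_a\}$. By the Donsker–Varadhan formula, the convex function

$$
z\mapsto\inf\{D(Q)-sQ\psi_a:Qf=z\}
$$

has conjugate $y\mapsto\log\int e^{\langle y,f\rangle+s\psi_a}d\Pi$. It is finite at $\Pi f$, where $G_a$ is continuous. Fenchel duality [20, Theorem 31.1] gives

$$
V(a,s)=\sup_{y\in\mathbb R^k}\Big\{-G_a^*(-y)-\log\int e^{\langle y,f\rangle+s\psi_a}\,d\Pi\Big\}.
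$$

For the logarithmic score and $s=0$, this is the reduced dual problem of [1]. By Lemma 2.2, $V(a,s)$ is almost definable.

Put $r=\|Q-Q_a\|$. By Lemma 2.1, the perturbed objective at $Q$ is at least $V(a)-sQ_a\psi_a+r^2-sr$. Its value at $Q_a$ is $V(a)-sQ_a\psi_a$. Therefore

$$
0\le\frac{V(a,0)-V(a,s)}{s}-Q_a\psi_a\le\frac s4 .
$$

The difference quotient is almost definable for each fixed $s>0$, and the error bound is uniform in $a$. ∎

### 4.2 Finitely supported data

**Theorem 4.2 (Convergence for finitely supported data).** *Suppose Assumption 3.1 holds, and let $w\in W$.*

1. *For every definable family $\psi_\varepsilon:\Theta\to[0,1]$, the average $Q_{w,\varepsilon}\psi_\varepsilon$ converges as $\varepsilon\downarrow0$. In particular, $Q_{w,\varepsilon}\rightsquigarrow Q^\dagger$ for a probability measure $Q^\dagger$ on $\overline\Theta$.*
2. *If $P_0=w$ and the schedule is admissible, then $\|\widehat Q_n-Q_{w,\varepsilon_n}\|\to0$ and $\widehat Q_n\rightsquigarrow Q^\dagger$ in probability.*
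3. *For almost every $w$, the last convergence holds without the condition $n\varepsilon_n\to\infty$.*

Since $\psi_\varepsilon$ may depend on $\varepsilon$, the theorem also gives a limiting shape under every definable centering and rescaling of the posterior.

*Proof.* Apply Proposition 4.1 with $a=(w,t)$, $t=1/\varepsilon$ and $G_a(z)=-t\sum_iw_i\log z_i$. Lemma 2.3(1) gives convergence of the averages. Polynomials in the functions $\theta_j/(1+|\theta_j|)$ are definable and dense in $C(\overline\Theta)$, so weak convergence follows.

For part 2, let $w,w'$ lie in a compact subset of $W$. Write $Q,Q'$ for the corresponding solutions, and $z=Qf$, $z'=Q'f$. The coordinates of $z,z'$ are bounded above. They are also bounded away from zero uniformly in $\varepsilon$, because $L_w(Q)\le L_w(\Pi)$. By (1),

$$
\begin{aligned}
\varepsilon\{D_{\rm KL}(Q\|Q')+D_{\rm KL}(Q'\|Q)\}
&=\sum_i\Big(\frac{w_i}{z_i}-\frac{w_i'}{z_i'}\Big)(z_i-z_i')\\
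&=\sum_i\Big\{\frac{(w_i-w_i')(z_i-z_i')}{z_i}-\frac{w_i'(z_i-z_i')^2}{z_iz_i'}\Big\}\le C|w-w'|^2 .
\end{aligned}
$$

Pinsker's inequality yields

$$
\|Q_{w,\varepsilon}-Q_{w',\varepsilon}\|\le C|w-w'|/\sqrt\varepsilon. \tag{3}
$$

Take $w'=P_n=w+O_p(n^{-1/2})$. Lemma 2.1 gives $\|\widehat Q_n-Q_{P_n,\varepsilon_n}\|^2\le\xi_n/\varepsilon_n$, which completes part 2.

Part 3 follows from Lemma 2.3(2), applied to a countable dense family of the polynomials above, and from $P_n\to w$. ∎

### 4.3 General sample spaces

When $P_0$ has infinite support, the dimension of the dual problem grows with $n$, and Proposition 4.1 does not apply directly.

**Theorem 4.3 (Convergence for analytic models).** *Suppose Assumptions 3.2 and 3.3 hold. Then parts 1 and 2 of Theorem 4.2 hold with $P_0$ in place of $w$, and $Q^\dagger\in\mathcal O$.*

*Proof.* Write $\|\cdot\|_2$ for the norm of $L^2(P_0)$, and set

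$$
M_n(Q)=-P_n\log g_Q,\qquad M_0(Q)=-P_0\log g_Q,\qquad \ell(Q)=Qh+\tfrac12\|g_Q-1\|_2^2 .
$$

The losses $M_n$ and $L_{P_n}$ differ by a constant, and $M_0=L_{P_0}-\mathcal R^\star$.

*Step 1: normalized likelihood ratios.* Add the constant functions to $E$, and discard a null set so that $\|\cdot\|_2$ is a norm on $E$. Let $\Gamma$ be the orthogonal projection onto $E$. It is bounded in the supremum norm, so $r_\theta=g_\theta-\Gamma g_\theta$ satisfies $\sup_x|r_\theta(x)|\le C\sqrt{h(\theta)}$. Put $s_\theta=r_\theta/\sqrt{h(\theta)}$ off $S$, and $s_\theta=0$ on $S$.

Fix $\theta_0\in\Theta$. The ring of holomorphic germs at $\theta_0$ is Noetherian. Hence the ideal generated by the functions $\theta\mapsto r_\theta(x)$, $x\in\mathsf X$, is generated by finitely many of them, say $a_1,\dots,a_N$.

We use Cartan's division theorem with bounds [17, Section II.D]. It provides a neighborhood $U'$ of $\theta_0$ and a constant $C$ with the following property. Every bounded holomorphic $F$ on $U$ whose germ lies in this ideal equals $\sum_ja_jb_j$ on $U'$, with $b_j$ holomorphic and $\sup_{U'}|b_j|\le C\sup_U|F|$.

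Thus $r_\theta(x)=\sum_ja_j(\theta)b_j(\theta,x)$ near $\theta_0$. By Cauchy's estimates, the $b_j$ are bounded and Lipschitz in $\theta$ on a smaller neighborhood, uniformly in $x$. On $\Theta\setminus S$ the vector $\bar a=(a_j/\sqrt h)_j$ is bounded, and in this neighborhood

$$
\sup_x|s_\theta(x)-s_{\theta'}(x)|\le C\{|\theta-\theta'|+|\bar a(\theta)-\bar a(\theta')|\}.
$$

Finitely many such neighborhoods cover $\Theta$. The class $\{s_\theta\}$ therefore has polynomial covering numbers in the supremum norm.

Now $g_Q-1=\Gamma(g_Q-1)+\int\sqrt{h(\theta)}\,s_\theta\,dQ(\theta)$, and $Q\sqrt h\le\sqrt{\ell(Q)}$. Consequently

$$
g_Q-1=\sqrt{\ell(Q)}\;v_Q ,
$$

where $v_Q$ lies in the sum $\mathcal V$ of a bounded subset of $E$ and the closed convex hull of $\{s_\theta\}\cup\{0\}$. The class $\mathcal V$ is totally bounded in the supremum norm. Taking a convex hull does not change the supremum of a linear functional. The entropy bound for empirical processes [21, Section 2.14] therefore gives the first of the following estimates, and total boundedness gives the second:

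$$
\sup_{v\in\mathcal V}|(P_n-P_0)v|=O_p(n^{-1/2}),\qquad \sup_{v\in\mathcal V}|(P_n-P_0)v^2|=o_p(1).
$$

*Step 2: quadratic approximation.* Apply $-\log(1+y)=-y+y^2/2+O(|y|^3)$ to $y=g_Q-1$. Note that $P_0y=-Qh$ and $2n^{-1/2}\sqrt\ell\le(n\varepsilon_n)^{-1/2}(\varepsilon_n+\ell)$. Uniformly over $Q$ with $\ell(Q)$ below a small constant, we obtain

$$
|M_n-\ell|\le o_p(1)(\varepsilon_n+\ell)+C\ell^{3/2},\qquad |M_0-\ell|\le C\ell^{3/2}. \tag{4}
$$

Since $g$ is bounded, we also have $-\log(1+y)\ge-y+cy^2$. Hence $M_n\ge c\ell-o_p(1)(\varepsilon_n+\ell)$ uniformly over all $Q$. Comparing $\widehat Q_n$ with $Q^{(\varepsilon_n)}$ from (2) shows that $\ell(\widehat Q_n)\to0$ in probability.

*Step 3: finite-dimensional objectives.* Fix $\delta\in(0,1/4)$. Choose an orthogonal projection $\Gamma_\delta$ of finite rank such that $\|v-\Gamma_\delta v\|_2^2\le\delta$ on $\mathcal V$. Put

$$
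\ell_\delta(Q)=Qh+\tfrac12\|\Gamma_\delta(g_Q-1)\|_2^2,\qquad\text{so that}\qquad(1-\delta)\ell\le\ell_\delta\le\ell .
$$

This is a convex quadratic function of the $Q$-averages of finitely many analytic functions of $\theta$. Proposition 4.1 therefore applies to $t\ell_\delta+D$. Denote its minimizer by $Q^\delta_t$ and its minimum by $V_\delta(t)$.

By (2), $0\le V_\delta(t)\le\beta\log t+C$. Lemma 2.3(3) provides $\kappa_\delta\in[0,\beta]$ such that

$$
V_\delta(t)/\log t\to\kappa_\delta,\qquad V_\delta(ct)-V_\delta(t)\to\kappa_\delta\log c. \tag{5}
$$

*Step 4: comparison.* Let $t=1/\varepsilon_n$, $t_-=(1-\delta)t$ and $t_+=(1+3\delta)t$. By (4), with probability tending to one,

$$
t_-\ell_\delta-\delta\le tM_n\le t_+\ell_\delta+\delta
$$

at both $\widehat Q_n$ and $Q^\delta_{t_+}$, because $\ell\to0$ at each of them. Approximate optimality of $\widehat Q_n$ and (5) now give

$$
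t_-\ell_\delta(\widehat Q_n)+D(\widehat Q_n)\le V_\delta(t_+)+2\delta+\xi_n/\varepsilon_n\le V_\delta(t_-)+(5\beta+3)\delta \tag{6}
$$

with probability tending to one. On this event, Lemma 2.1 yields

$$
\|\widehat Q_n-Q^\delta_{t_-}\|^2\le(5\beta+3)\delta .
$$

The same argument with $M_0$ gives the same bound for $Q_{P_0,1/t}$, for all large $t$.

For each $\delta$, the average $Q^\delta_{t_-}\psi_{1/t}$ converges by Proposition 4.1 and Lemma 2.3. As $\delta$ is arbitrary, $Q_{P_0,\varepsilon}\psi_\varepsilon$ is Cauchy as $\varepsilon\downarrow0$, and $\|\widehat Q_n-Q_{P_0,\varepsilon_n}\|\to0$ in probability. Finally, $M_0$ is weakly lower semicontinuous and $M_0(Q_{P_0,\varepsilon})\to0$, so $Q^\dagger\in\mathcal O$. ∎

## 5 Predictive risk and selection

### 5.1 Exact excess risk

Define the free energy and the approximation profile of [1] by

$$
F(t)=\min_Q\{tM_0(Q)+D(Q)\},\qquad \mathcal A(\rho)=\inf\{M_0(Q):D(Q)\le\rho\}.
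$$

**Theorem 5.1 (Learning curve).** *Suppose Assumptions 3.2 and 3.3 hold. There is a constant $\kappa\in[0,\beta]$ such that $F(t)/\log t\to\kappa$ and, for every admissible schedule,*

$$
L_{P_0}(\widehat Q_n)-\mathcal R^\star=\{\kappa+o_p(1)\}\,\varepsilon_n .
$$

*Moreover, $\rho^{-1}\log\mathcal A(\rho)\to-1/\kappa$ as $\rho\to\infty$, where $-1/0=-\infty$.*

*Proof.* Step 4 with $M_0$ gives $V_\delta(t_-)-\delta\le F(t)\le V_\delta(t_+)+\delta$ for large $t$. Hence $F(t)/\log t\to\kappa_\delta$, and $\kappa=\kappa_\delta$ does not depend on $\delta$.

Put $Y=t_-\ell_\delta(\widehat Q_n)$. For every $c>0$, we have $cY+D(\widehat Q_n)\ge V_\delta(ct_-)$. Subtracting (6) and using (5) gives

$$
(c-1)Y\ge\kappa\log c-(5\beta+3)\delta-o(1)
$$

with probability tending to one. The choices $c=1\pm\sqrt\delta$ yield $|Y-\kappa|\le C\sqrt\delta$. By (4), $tM_0(\widehat Q_n)=\{1+O(\delta)+o_p(1)\}Y$. This proves the risk formula.

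For the profile, take $t=e^{\rho/\kappa'}$ with $\rho$ large. If $\kappa'>\kappa$, then $F(t)\le\rho$. The minimizer defining $F(t)$ then shows that $\mathcal A(\rho)\le\rho e^{-\rho/\kappa'}$. If $0<\kappa'<\kappa$, then $t\mathcal A(\rho)\ge F(t)-\rho\ge1$, so $\mathcal A(\rho)\ge e^{-\rho/\kappa'}$. ∎

### 5.2 The selection principle

Define the *local learning coefficient* by

$$
\lambda(\theta,r)=-\lim_{t\to\infty}\frac1{\log t}\log\int_{B(\theta,r)}e^{-th}\,d\Pi,\qquad\lambda(\theta)=\sup_{r>0}\lambda(\theta,r).
$$

The limit exists in $[0,\infty]$ by Lemmas 2.2 and 2.3. The function $\lambda$ is lower semicontinuous, because every point of a ball is the center of a smaller ball inside it. It is at most $\beta$ on $S$ and infinite off $S$.

At an interior point of $S$ where the prior density is positive and continuous, $\lambda$ is the real log canonical threshold of $h$ [7]. It equals $d/2$ at a nondegenerate minimum. Smaller values correspond to flatter minima.

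Let $\mathcal C$ be the convex hull of $\{g_\theta:\theta\in S\}$. We call $P_0$ *nondegenerate* if Assumption 3.3 holds with $E=\operatorname{span}\mathcal C$ and the constant function $1$ is in the relative interior of $\mathcal C$. These are conditions of quadratic growth and strict complementarity for the predictive densities. They do not require the parameterization to be regular.

**Theorem 5.2 (Selection).** *Under Assumptions 3.2 and 3.3, $\kappa\ge Q^\dagger\lambda$. Moreover,*

$$
\kappa=Q^\dagger\lambda=\min_{Q\in\mathcal O}Q\lambda \tag{7}
$$

*in each of the following cases.*

1. *The distribution $P_0$ is nondegenerate.*
2. *Assumption 3.1 also holds, and $P_0$ lies outside a null subset of $W$ that depends only on the model and the prior.*

*Proof. Lower bound.* Let $\chi$ be continuous, with $\chi<\lambda$ pointwise. Cover $\Theta$ by finitely many balls $B(\theta,r)$ on which $\sup\chi<\lambda(\theta,r)$. Then $\int t^{\chi}e^{-th}d\Pi\to0$. Since $M_0(Q)\ge Qh$, the Donsker–Varadhan inequality gives, for large $t$ and all $Q$,

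$$
tM_0(Q)+D(Q)\ge(Q\chi)\log t-\log\int t^\chi e^{-th}d\Pi\ge(Q\chi)\log t .
$$

Evaluate this at $Q_{P_0,1/t}$ and let $t\to\infty$ to obtain $\kappa\ge Q^\dagger\chi$. Increasing $\chi$ to $\lambda$ gives $\kappa\ge Q^\dagger\lambda$.

*Local Gibbs measures.* Since $Q^\dagger\in\mathcal O$, it remains to prove $\kappa\le Q\lambda$ for each $Q\in\mathcal O$. The vector $(g_\theta,\lambda(\theta))$, $\theta\in S$, is bounded and ranges over a finite-dimensional space. By Carathéodory's theorem, we may assume that $Q=\sum_jc_j\delta_{\theta_j}$ is a finite sum, with $\theta_j\in S$.

For a constant $K\ge1$, let $\gamma_j$ be the probability measure proportional to $e^{-Kth}\Pi$ on $B(\theta_j,r)$. Fix $r$. By convexity of $D$, every mixture $Q'=\sum_jc'_j\gamma_j$ satisfies

$$
KtQ'h+D(Q')\le-\sum_jc_j'\log\int_{B(\theta_j,r)}e^{-Kth}d\Pi\le\Big\{\sum_jc_j'\lambda(\theta_j)+o(1)\Big\}\log t. \tag{8}
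$$

We must still control the nonlinear part of the loss.

*Case 1.* Because $1$ is in the relative interior of $\mathcal C$, some finitely supported member of $\mathcal O$ has atoms whose ratios $g_\theta$ affinely span $\operatorname{aff}\mathcal C$. Mixing a small amount of it into $Q$ changes $Q\lambda$ arbitrarily little. We may thus assume that all $c_j>0$ and that the $g_{\theta_j}$ affinely span $\operatorname{aff}\mathcal C=\{e\in E:P_0e=1\}$.

The orthogonal projection of $g_\theta$ onto this affine space is $\tilde g_\theta=\Gamma g_\theta+h(\theta)$. It satisfies $\|g_\theta-\tilde g_\theta\|_2^2\le C_1h(\theta)$ for a constant $C_1$. Take $K=1+C_1/2$.

As $r\to0$, $\int\tilde g_\theta\,d\gamma_j\to g_{\theta_j}$ uniformly in $t$. Hence there are probability weights $c_j'$, tending to $c_j$ uniformly in $t$, for which $\int\tilde g_\theta\,dQ'=1$. Jensen's inequality then gives $\ell(Q')\le KQ'h$. So $V_\delta(t)$ is at most the left side of (8). Divide by $\log t$, let $t\to\infty$, and then let $r\to0$. This gives $\kappa\le Q\lambda$.

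*Case 2.* Here we remove the nonlinear part by perturbing the data distribution. Write $F(w,t)$ and $\kappa(w)$ to show the dependence on $w\in W$. The minimum risk is a definable function of $w$, so $F(w,t)$ is almost definable by Proposition 4.1. By Lemma 2.3(2), for $w$ outside a null set,

$$
F(w',t)/\log t\to\kappa(w)\qquad\text{as }(w',t)\to(w,\infty). \tag{9}
$$

Fix such a $w$. Take $K=1$ and $c'_j=c_j$, and let $r\to0$ with $t$ so slowly that (8) remains valid. Then $g_{Q'}\to1$ and $Q'h\to0$. Define

$$
w_i'=\frac{w_i\,g_{Q'}(x_i)}{1-Q'h}.
$$

We have $w'\in W$ and $w'\to w$. For every mixing distribution $Q''$, Jensen's inequality gives

$$
L_{w'}(Q')-L_{w'}(Q'')\le\log\sum_iw_i'\frac{g_{Q''}(x_i)}{g_{Q'}(x_i)}=\log\frac{1-Q''h}{1-Q'h}\le-\log(1-Q'h).
$$

Thus $F(w',t)\le\{1+o(1)\}tQ'h+D(Q')$. Combining (8) and (9) gives $\kappa(w)\le Q\lambda$. ∎

**Remark 5.3.** Suppose that $P_0$ is nondegenerate and that $g_\theta$ takes finitely many, linearly independent values on $S$. Their mixture weights $c_j$ are then unique. Let $\lambda_j$ be the minimum of $\lambda$ on the $j$th fiber. Then $\kappa=\sum_jc_j\lambda_j$, and $Q^\dagger$ puts mass $c_j$ on the part of that fiber where $\lambda=\lambda_j$. More generally, the minimization problem in (7) is unchanged if the prior density is multiplied by a function bounded away from zero and infinity.

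## 6 Examples

### 6.1 Selection in categorical models

Consider first the example of [1, Section 6.1], with its parameter space closed to $[-1,1]$. There $h(\theta)=(1-\theta^2)/6$, the data distribution is nondegenerate, and $\lambda(\pm1)=1$. Hence $\kappa=1$. This recovers the exponent in $\mathcal A(\rho)\sim e^{-\rho}/(3e)$ found in [1]. For admissible schedules, it replaces their risk bound $O_p(n^{-1/2}+\varepsilon_n\log(1/\varepsilon_n))$ by the exact expression $\{1+o_p(1)\}\varepsilon_n$.

For an example with many optima, let $\theta=(s,y)$ have the uniform prior on $[0,1]^2$. For $m\in(0,1)$, set

$$
p_\theta=\big(s(1-s^2y),\ (1-s)(1-s^2y),\ s^2y\big),\qquad P_0=(m,1-m,0).
$$

The model is well specified, with unique true parameter $(m,0)$, and the Bayesian posterior concentrates there.

Here $h=s^2y$ and $P_0$ is nondegenerate. The set $\mathcal O$ consists of the distributions on $\{s=0\}\cup\{y=0\}$ under which $s$ has mean $m$. Direct integration gives $\lambda=1/2$ on $\{s=0\}$ and $\lambda=1$ on the rest of $S$. Therefore

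$$
Q\lambda=\tfrac12+\tfrac12Q\{s>0\}\ge\tfrac12(1+m),\qquad Q\in\mathcal O,
$$

with equality only if $s\in\{0,1\}$ almost surely. By Theorem 5.2,

$$
\kappa=\tfrac12(1+m),\qquad Q^\dagger\{s=0\}=1-m,\qquad Q^\dagger\{(1,0)\}=m .
$$

The PrO posterior eventually abandons a neighborhood of the true parameter, although the point mass there is predictively optimal. Also, $\kappa$ can be irrational for a polynomial model, whereas Bayesian learning coefficients of analytic models are rational [7].

### 6.2 Failure of convergence

**Proposition 6.1 (Sharpness).** *Exact PrO posteriors can fail to have a deterministic weak limit in each of the following situations.*

1. *Assumptions 3.1–3.3 hold, but $\varepsilon_n=1/n$.*
2. *The sample space has two points, $\Theta=[-1,1]$, the prior is uniform and $\varepsilon_n=n^{-1/2}$, but the model is only $C^\infty$.*
3. *Assumption 3.2 holds and the schedule is admissible, but Assumption 3.3 fails.*

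*Proof. Part 1.* Let $\Pi$ be uniform on $\Theta=[-2,-1]\cup[1,2]$, and put $y=|\theta|-1$. Take $P_0=(\frac14,\frac14,\frac12)$ and

$$
p_\theta=P_0+\tfrac y4(1,0,-1)\quad(\theta>0),\qquad p_\theta=P_0+\tfrac y4(0,1,-1)\quad(\theta<0).
$$

For $a,b>0$, let $Q$ have density proportional to $e^{-\sqrt n\,ay}$ for $\theta>0$ and to $e^{-\sqrt n\,by}$ for $\theta<0$. Then $Q\{\theta>0\}\to b/(a+b)$, and $z=p_Q=P_0+O(n^{-1/2})$.

Set $\alpha=(\alpha_3-4a/\sqrt n,\ \alpha_3-4b/\sqrt n,\ \alpha_3)$, with $\alpha_3$ chosen so that $\langle\alpha,z\rangle=1$. By (1), $Q=Q_{w,1/n}$ for $w=(\alpha_iz_i)_i=P_0+O(n^{-1/2})$. For each $\eta>0$, the central limit theorem shows that $|P_n-w|\le\eta/\sqrt n$ with probability bounded away from zero. On this event, (3) puts the posterior within $C\eta$ of $Q$. Since $b/(a+b)$ is arbitrary in $(0,1)$, no deterministic limit exists.

*Part 2.* We use oscillating well widths, as in examples of chaotic temperature dependence [19]. Let $P_0(1)=3/4$ and $p_\theta(1)=\frac12-H(\theta)$, where

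$$
H(\theta)=\tfrac14\exp\Big\{-\frac1{1-\theta}-\gamma(1+\theta)\Big\},\qquad\gamma(y)=\frac{3+\sin\log y}{3y},
$$

and $H(\pm1)=0$. By (1), $Q_{P_0,\varepsilon}$ has density proportional to $e^{-\tau H}$ for some $\tau\in[1/\varepsilon,3/\varepsilon]$.

Let $y_\varepsilon$ solve $\gamma(y_\varepsilon)=\log(1/\varepsilon)$, and note that $-y\gamma'(y)/\gamma(y)\ge1/2$. For fixed $\eta>0$, it follows that $\tau H\to0$ uniformly where $1+\theta\le(1-\eta)y_\varepsilon$. On the part of $[-1,0]$ where $1+\theta\ge(1+\eta)y_\varepsilon$, the product $\tau H$ exceeds a positive power of $1/\varepsilon$.

Hence $\int_{-1}^0e^{-\tau H}d\theta\sim y_\varepsilon$. Similarly, $\int_0^1e^{-\tau H}d\theta\sim1/\log(1/\varepsilon)$. The ratio of the masses near $-1$ and $1$ is asymptotic to $1+\frac13\sin\log y_\varepsilon$, which oscillates along $\varepsilon_n=n^{-1/2}$. Inequality (3) does not use definability, and it transfers this oscillation to the PrO posterior.

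*Part 3.* Use the space and prior of part 1, and put $u=\theta-\operatorname{sign}\theta$. We describe measures by their images under $u$, so that $\Pi$ is uniform on $[-1,1]$. Let $\eta=1/36$ and $Q^\star=(1-\eta)\delta_0+\eta\Pi$. On $\mathsf X=\{1,2,\dots\}\times\{+,-\}$, set

$$
p_\theta(j,\pm)=2^{-j-1}\{1\pm\sigma_jb_j(u)\},\qquad P_0=P_{Q^\star}.
$$

Each $b_j$ will be a polynomial with values in $[0,1]$ on $[-1,1]$. Each $\sigma_j>0$ will be so small that $|\sigma_jb_j|\le1/2$ on the complex disc $|u|\le2$. Then Assumption 3.2 holds. By the Pinsker and chi-square bounds, the $j$th term of $M_0(Q)$ lies between $\frac12$ and $2$ times

$$
2^{-j}\sigma_j^2(Qb_j-Q^\star b_j)^2 .
$$

We choose $b_j$, $\sigma_j$ and a regularization level $e_j$ inductively. Suppose that $j$ is odd. For small $r>0$, there is a probability measure

$$
Q'=(1-\eta)\,{\rm Unif}[0,r]+\eta(1+q_r)\Pi
$$

that agrees with $Q^\star$ on $b_1,\dots,b_{j-1}$. Indeed, the polynomial $q_r$ needed to match moments up to a fixed degree has mean zero and tends to zero with $r$.

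Put $K=\{D(Q')+1\}/\eta^2$, and choose $r'$ so small that $(9K\eta^2+\log2)/\log(2/r')\le\eta$. Choose $b_j$ to be at least $1-\eta$ on $[0,r]$ and at most $\eta$ outside $[-r',2r]$. Finally, take $\sigma_j$ small, with $\sigma_j^2\le\min_{i<j}e_i$, and set $e_j=2^{-j}\sigma_j^2/K$. For even $j$, reflect this construction.

For odd $j$, both $Q'b_j$ and $Q^\star b_j$ lie in $[1-2\eta,1]$. The terms with index larger than $j$ contribute at most $1$ to $M_0/e_j$. Comparison with $Q'$ shows that $Q=Q_{P_0,e_j}$ satisfies

$$
\tfrac K2(Qb_j-Q^\star b_j)^2+D(Q)\le8K\eta^2+1+D(Q')=9K\eta^2 .
$$

Hence $Qb_j\ge1-7\eta$, and so $Q[-r',2r]\ge1-8\eta$. The inequality $Q(A)\le\{D(Q)+\log2\}/\log\{1/\Pi(A)\}$ gives $Q[-r',0]\le\eta$. Thus $Q\{\theta>0\}\ge3/4$ for odd $j$, and $Q\{\theta>0\}\le1/4$ for even $j$.

For fixed $\varepsilon$, $M_n\to M_0$ uniformly in probability, so $\|Q_{P_n,\varepsilon}-Q_{P_0,\varepsilon}\|\to0$ in probability by Lemma 2.1. A schedule that passes through the $e_j$ sufficiently slowly is therefore admissible and has no limit. ∎

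The model in part 1 also shows that (7) can fail at a degenerate $P_0$. There $h\equiv0$, so $\lambda\equiv0$. However, $\ell(Q)$ is comparable to $(Qy)^2$, and the least divergence at a small given value of $Qy$ is $\log(1/Qy)+O(1)$. Thus $\kappa=1/2$.

## 7 Conclusion

For the models considered here, a PrO posterior has a well-defined target even when prediction does not identify one. The target is the same for all admissible schedules. Outside degenerate cases, it minimizes the average local learning coefficient, and that minimum is the constant in the excess risk. The spread of the limiting posterior therefore reflects the singularities of the parameterization as well as the misspecification of the model.

Some questions remain. When (7) has several minimizers, we prove that one is selected but do not give a formula for it. Assumption 3.2 requires bounded likelihood ratios with bounded complex extensions, which excludes Gaussian noise with heavy-tailed data. Our proofs also use the strong convexity and the exponential dual of the Kullback–Leibler divergence, so other $\phi$-divergences may select different limits.

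## Appendix A: Proof of Lemma 2.2

We show more generally that, for definable $g$ with values in $[0,\infty]$ and any $\delta>0$, the integral is within a factor $e^{\pm\delta}$ of a definable function of $a$. By Tonelli's theorem and induction, it suffices to integrate over one variable $t$. Each fiber of $\{g=\infty\}$ is finite or contains an interval, and this alternative is definable. We may therefore assume that $g$ is finite.

**Claim.** There are finitely many definable functions $W_j(a,t)$ with the following property. For each $a$ and all but finitely many $t$ with $g(a,t)>0$, some ratio $\partial_tW_j/g$ exists and lies in $(e^{-\delta},e^\delta)$.

Given the claim, cell decomposition divides each fiber $\{g(a,\cdot)>0\}$ into boundedly many points and intervals, depending definably on $a$. On each interval, a single $W_j$ works. The sum of the corresponding increments of the $W_j$ is the required approximation.

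*Setup.* Suppose that the claim fails. By the compactness theorem, an elementary extension of $\mathbb R_{\rm an,exp}$ contains a point $(a,t)$ such that:

- $g(a,t)>0$;
- $t\ne c(a)$ for every definable function $c$;
- no definable $W$ has $\partial_tW/g\in(e^{-\delta},e^\delta)$ at $(a,t)$.

Let $\mathbb M$ consist of the values $c(a)$ of definable functions. It is an elementary submodel. Let $\mathbb L$ consist of the values $y(a,t)$. Every property of $t$ definable over $\mathbb M$ holds on an interval around $t$ with endpoints in $\mathbb M\cup\{\pm\infty\}$, and this interval meets $\mathbb M$. Consequently, $y'=\partial_ty/g$ is a well-defined derivation on $\mathbb L$, with field of constants $\mathbb M$. Put $y^\#=y'/y=(\log|y|)'$.

Write $y\preceq z$ if $|y|\le C|z|$ for some real $C$. Write $y\asymp z$ if also $z\preceq y$, and $y\prec z$ if $y\preceq z$ but $y\not\asymp z$. No $W\in\mathbb L$ satisfies $W'\asymp1$, since a real multiple of $W$ would contradict the choice of $(a,t)$.

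*A subfield of finite rank.* Definable functions are given piecewise by terms in restricted analytic functions, $\exp$ and $\log$ [15, Corollary 4.7]. Fix a term giving $g$ at $(a,t)$. Let $\mathbb K$ be the field generated over $\mathbb M$ by $t$, the values of all subterms, and all partial derivatives of the restricted analytic functions in the term, evaluated at the same arguments. By the chain rule, $\mathbb K$ is closed under the derivation.

The field $\mathbb K$ lies in a model of the theory of $\mathbb R_{\rm an}$ generated over $\mathbb M$ by finitely many elements, say $r$. The valuation inequality [16, Section 5] states that the archimedean value group of such a model has rational rank at most $r$ over that of $\mathbb M$. Thus any nonzero $y_0,\dots,y_r\in\mathbb K$ satisfy

$$
c\prod_iy_i^{m_i}\asymp1 \tag{10}
$$

for some nonzero $c\in\mathbb M$ and integers $m_i$ that are not all zero.

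Call a nonzero $y\in\mathbb K$ *free* if $y\not\asymp c$ for every $c\in\mathbb M$. We record three facts.

(a) *Every nonzero element of $\mathbb K$ of the form $W'$, with $W\in\mathbb L$, is free.* Otherwise $(W/c)'\asymp1$ for some $c\in\mathbb M$. In particular, $t'=1/g$ is free.

(b) *If $y$ is free and $v\preceq1$, then $v'\prec y^\#$.* Otherwise there is a real $C$ such that $|\partial_t\log|y||\le C|\partial_tv|$ and $|v|\le C$ on an interval around $t$, with endpoints in $\mathbb M\cup\{\pm\infty\}$, on which $v$ is monotone. Then $\log|y|$ varies by at most $2C^2$ on that interval. Evaluating $y$ at a point of $\mathbb M$ in the interval contradicts freeness.

(c) *As $y$ ranges over the free elements, $y^\#$ takes at most $r$ values up to $\asymp$.* Otherwise, choose free $y_0,\dots,y_r$ with pairwise inequivalent $y_i^\#$, and let $v$ be the product in (10). Then $v'\asymp v^\#=\sum_im_iy_i^\#\asymp y_j^\#$ for some $j$. This contradicts (b).

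*The contradiction.* By (c), we can choose a free $y$ for which $p=y^\#$ has the least order of magnitude. By (a), both $p$ and $q=p^\#$ are free. Minimality gives $p\preceq q$. Since $(1/p)'=-q/p$ cannot be $\asymp1$, we have $p\prec q$. Applying (b) to $v=p/q$ gives

$$
p\,(1-q^\#/q)=(p/q)'\prec y^\#=p .
$$

Hence $q^\#/q\asymp1$. But $q^\#/q=(-1/q)'$, which is a contradiction. This proves the claim and the lemma. ∎
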